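# Intervention Design for Avoiding Spurious Minima in Gaussian Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervention design for causal representation learning counts the experiments under which the true variables form the global optimum of a training objective. We ask how many are needed before they form its only local optimum. We answer this for the population likelihood of CITRIS in a Gaussian setting: $K$ scalar variables, linearly independent state-dependent mean shifts, an orthogonal encoder after whitening, and a fixed assignment of latents to targets. Among designs that meet the CITRIS identifiability conditions, exactly $K+1$ experiments are needed to exclude spurious minima for all such systems ($K\ge3$), although $\lfloor\log_2K\rfloor+2$ identify them. If the Gram matrix of the shifts has a known bound on its condition number, the exact answer returns to $\lfloor\log_2K\rfloor+2$. It is attained by weighting the experiments geometrically, at a rate independent of $K$. In contrast, logarithmic designs with nearly uncorrelated, equal-variance targets can have spurious minima even for almost orthonormal shifts. For sufficiently small target correlations, a single additional noise coordinate removes them.

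## 1 INTRODUCTION

Causal representation learning seeks the latent causal variables behind entangled observations, often with the help of interventions. Since experiments are costly, Lippe et al. (2022a) asked how few of them the method CITRIS (Lippe et al., 2022b) requires. They showed that its identifiability conditions can be met with $\lfloor\log_2K\rfloor+2$ experiments for $K$ variables, and with no fewer. They also reported that training on such minimal designs was harder than training on independently drawn targets, and named local minima as a possible cause.

This observation suggests a second design problem. The experiments determine the whole likelihood landscape, including the places where training can get stuck. *How many experiments, used how often, leave the likelihood without spurious local minima?*

We solve this problem for additive Gaussian dynamics with mean-shift interventions. Throughout, we consider the population likelihood over whitened linear encoders, with one latent assigned to each target, and designs that meet the identifiability conditions. The system then enters only through the Gram matrix $G$ of the intervention effects. Table 1 gives the answer.

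*Table 1: Minimal number of experiments that excludes spurious minima for every system in a class.*

| Class of systems | Experiments | Attained by |
|---|---|---|
| $G\succ0$ diagonal | $\lfloor\log_2K\rfloor+2$ | any minimal design, any frequencies |
| all $G\succ0$, with $K\ge3$ | $K+1$ | pairwise independent targets |
| $G\succ0$ with condition number at most $\kappa$ | $\lfloor\log_2K\rfloor+2$ | any minimal design, geometric frequencies |

The second row is an exponential gap between identifying the variables and being able to rely on local search. The third row closes this gap through the frequencies of the experiments, which play no role in identifiability. We also examine the natural alternative of making the intervention patterns as dissimilar as possible, and find that its success depends on whether the model has a spare latent dimension.

## 2 RELATED WORK

### 2.1 INTERVENTION DESIGN AND IDENTIFIABILITY

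Logarithmic experiment counts originate in causal discovery (Eberhardt et al., 2005). Lippe et al. (2022a) carried them over to latent variables. BISCUIT (Lippe et al., 2023) extends their count to unknown targets under variability assumptions, and its time variability assumption corresponds to $G\succ0$ in our model. More recently, Lee et al. (2026) obtained finite-sample recovery of linear models from logarithmically many environments. Cao et al. (2026) found the exact count $\lceil\log_2(K+1)\rceil$ of interventional environments for a class of nonlinear models with paired samples.

These works concern global optima or purpose-built estimators. To our knowledge, no earlier result determines the number of experiments needed to exclude spurious minima of the likelihood.

### 2.2 LANDSCAPES ON THE ORTHOGONAL GROUP

Our objective is a sum of heterogeneous quadratic forms in the rows of an orthogonal matrix (Bolla et al., 1998). Such sums have spurious optima in general. Gilman et al. (2022) give an optimality certificate for them and a semidefinite relaxation that is tight near suitable commuting instances. Benign landscapes are known for proportional forms (Brockett, 1991) and have been studied for heteroscedastic PCA (Wang et al., 2026). Our forms need not commute, and we choose them through the design.

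Two of our ideas have precedents. The benefit of extra dimensions is familiar from low-rank semidefinite programming and synchronization (Boumal et al., 2016; McRae and Boumal, 2024). Inequality (2) below is a variance analogue of the classical triangle inequality for conditional entropy.

## 3 INTERVENTION DESIGN FOR A BENIGN LIKELIHOOD

We first compute the objective and show that spurious minima need both correlated targets and correlated effects. We then derive the minimal number of experiments for arbitrary and for well-conditioned effects, and finally turn to nearly uncorrelated targets.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\circ$ for the entrywise product. We use two theorems of Schur (Horn and Johnson, 1991). Let $B\succeq0$.

- If $\lambda\,\mathrm{Id}\preceq A\preceq\lambda'\,\mathrm{Id}$, then $\lambda\operatorname{diag}(B)\preceq A\circ B\preceq\lambda'\operatorname{diag}(B)$.
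- For every $W$, we have $\|B\circ W\|\le\|W\|\max_iB_{ii}$.

### 3.1 GAUSSIAN INTERVENED SEQUENCES

The state has $d\ge K$ coordinates. The first $K$ are the *causal* variables. The others, if any, are *spare* coordinates that are never intervened on, such as observation noise. The dynamics are

$$C_i^{t+1}=f_i(C^t)+I_i\,u_i(C^t)+\varepsilon_i,\qquad \varepsilon\sim\mathcal N(0,\mathrm{Id}),$$

with arbitrary square-integrable $f_i,u_i$, and with $I_i=u_i=0$ for spare $i$. The state $C^t$ has a fixed law, and $C^t$, $I$, $\varepsilon$ are independent.

The *effect matrix* is the $K\times K$ matrix $G_{ij}=\mathbb E[u_i(C^t)u_j(C^t)]$, which we pad with zeros when needed. Every $G\succ0$ occurs: take $C^t$ standard normal and $u(c)=G^{1/2}(c_1,\dots,c_K)^\top$.

A *design* consists of $N$ experiments $E_l\subseteq\{1,\dots,K\}$ and frequencies $p_l>0$ that sum to one. With probability $p_l$, the observed target vector $I$ is the indicator $b_l$ of $E_l$. The design is *admissible* if $I_1,\dots,I_K$ are non-constant and no two are equal or complementary. These are the four conditions of Lippe et al. (2022a). By their Proposition 3.2, the smallest admissible designs have $N=\lfloor\log_2K\rfloor+2$.

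We observe an invertible linear mixture of the state. After whitening the transition noise, the remaining linear encoders are $Z=QC$ with $Q\in O(d)$. Let $q_j^\top$ be the rows of $Q$. As in CITRIS, the prior of each latent sees the past and its own target only:

$$Z_j^{t+1}\sim\mathcal N\big(\mu_j(Z^t,I_j),1\big).$$

The best $\mu_j$ is the conditional mean. Its squared error is $1+\mathbb E\operatorname{Var}(\sum_iQ_{ji}I_iu_i\mid C^t,I_j)$. Hence, up to a constant and a factor $1/2$, the negative log-likelihood under the best prior is

$$L_G(Q)=\sum_{j=1}^d q_j^\top(G\circ T_j)\,q_j,\qquad T_j=\mathbb E\operatorname{Cov}(I\mid I_j).\tag{1}$$

Put $\gamma(i|j)=(T_j)_{ii}=\mathbb E\operatorname{Var}(I_i\mid I_j)$. In an admissible design, $\gamma(i|j)>0$ for all causal $i$ and all $j\ne i$. Moreover, $(G\circ T_j)e_j=0$ and $G\circ T_j\succeq\lambda_{\min}(G)\operatorname{diag}(T_j)$. For $G\succ0$, it follows that $L_G(Q)=0$ exactly when $|Q_{ii}|=1$ for all causal $i$. We call such $Q$ *disentangled*. Thus every admissible design has the correct global minima.

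**Definition 3.1.** *A* trap *is a local minimum of $L_G$ that is not disentangled. A point is* second-order critical *if, along every smooth curve in $O(d)$ through it, $L_G$ has zero first derivative and non-negative second derivative there. The landscape is* benign *if all second-order critical points are disentangled.*

A benign landscape has no traps, and each of its other critical points has a direction of negative curvature.

### 3.2 CONDITIONS FOR A BENIGN LANDSCAPE

Consider an admissible design and $G\succ0$. If $G$ is diagonal, or if the targets are pairwise independent, then every $G\circ T_j$ is diagonal. In both cases,

$$L_G(Q)=\sum_{i,j}c_{ji}Q_{ji}^2,\qquad c_{ji}=G_{ii}\,\gamma(i|j).$$

We find negative curvature at every non-disentangled point in two steps.

**Step 1: a triangle inequality.** For causal $a$ and all $i,j\ne a$, we claim

$$\gamma(i|j)<\gamma(i|a)+\gamma(a|j).\tag{2}$$

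For spare $i$ this only says $\gamma(a|j)>0$, so let $i$ be causal. Draw $I,I'$ independently given a common value of $I_j$. Then

$$2\gamma(i|j)=P(I_i\ne I_i')\le2\gamma(a|j)+P(I_i\ne I_i',\,I_a=I_a').$$

The last probability equals

$$2\sum_{y,z}P(I_a=y,I_j=z)\,P(I_a=y\mid I_j=z)\operatorname{Var}(I_i\mid I_a=y,I_j=z).$$

This is at most $2\,\mathbb E\operatorname{Var}(I_i\mid I_a,I_j)$, which is at most $2\gamma(i|a)$.

Suppose both of these bounds were tight. Since $\gamma(a|j)>0$, some value $z$ of $I_j$ allows both values $y$ of $I_a$. Tightness of the first bound makes $I_i$ constant on each of the two events $\{I_a=y,I_j=z\}$. Tightness of the second gives $\mathbb E[I_i\mid I_a]=\mathbb E[I_i\mid I_a,I_j]$. So $\mathbb E[I_i\mid I_a=y]\in\{0,1\}$ for both $y$, contradicting $\gamma(i|a)>0$. This proves (2).

**Step 2: a concave curve.** Let $Q$ not be disentangled. Among the causal indices with $|Q_{aa}|<1$, choose $a$ with the largest $G_{aa}$. List row and column $a$ first. Then $Q=Q(x)$ at $x=Q_{aa}$, where

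$$Q(x)=\begin{pmatrix}x&\sqrt{1-x^2}\,v^\top\\ \sqrt{1-x^2}\,w&H-x\,wv^\top\end{pmatrix}$$

for suitable unit vectors $v,w$ and a matrix $H$. Orthogonality of $Q$ gives $Hv=0$, $w^\top H=0$ and $H^\top H=\mathrm{Id}-vv^\top$. Therefore $Q(x)$ is orthogonal for all $|x|<1$.

As $c_{aa}=0$, the loss is a quadratic polynomial in $x$ with leading coefficient

$$\sum_{i,j\ne a}w_j^2v_i^2\,(c_{ji}-c_{ai}-c_{ja}).$$

If $i$ is spare, the bracket equals $-c_{ja}<0$. If $i$ is causal and $v_i\ne0$, then $|Q_{ii}|<1$, so $G_{ii}\le G_{aa}$ and the bracket is negative by (2). Hence $Q$ is not second-order critical, and we obtain:

**Proposition 3.2.** *For an admissible design and $G\succ0$, the landscape is benign whenever $G$ is diagonal or the targets are pairwise independent.*

### 3.3 THE MINIMAL NUMBER OF EXPERIMENTS FOR ARBITRARY EFFECTS

For $K\ge3$, pairwise independence can be achieved on $K+1$ points (cf. Lancaster, 1965). Use the observational regime with frequency $1/(K-1)^2$. For each variable, use the experiment that targets all other variables with frequency $(K-2)/(K-1)^2$. Then $P(I_i=0)=1/(K-1)$ and $P(I_i=I_j=0)=1/(K-1)^2$ for $i\neq j$. By Proposition 3.2, this design is benign for all $G\succ0$.

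Conversely, fix any admissible design with $N\le K$. We construct a trap in three steps.

**Step 1: an undetectable reflection.** The centered targets $\xi_i=I_i-\mathbb EI_i$ span at most $N-1<K$ dimensions. Choose a minimal dependent set $J$ of causal indices, with $\sum_{i\in J}\lambda_i\xi_i=0$. This relation is unique up to scale, all $\lambda_i$ are nonzero, and $|J|\ge3$ by admissibility.

Relabel so that $1\in J$, and choose a unit vector $m$ with support $J$ and $m_1^2=2/3$. Set $a_i=\lambda_i/m_i$ on $J$ and $a_i=0$ elsewhere. Define

$$G_0=aa^\top+\sum_{i\le K,\ i\notin J}e_ie_i^\top,\qquad G_1=e_1e_1^\top,\qquad Q^*=\mathrm{Id}-2mm^\top.$$

We determine the zero set $\mathcal Z$ of $L_{G_0}$. By (1), $Q\in\mathcal Z$ exactly when

- $Qe_i=\pm e_i$ for all causal $i\notin J$, and
- $\sum_{i\in J}Q_{ji}a_i\xi_i$ is a multiple of $\xi_j$ for all $j$.

In particular, $Q^*\in\mathcal Z$. By uniqueness of the relation, each $Q\in\mathcal Z$ satisfies

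$$Qe_i=t_ie_i+m_iy\qquad(i\in J)$$

for scalars $t_i$ and a vector $y$ supported on $J$ and the spare coordinates. Both depend continuously on $Q$.

Put $h=\|y\|^2/2$. Orthogonality of two distinct columns $i,i'\in J$ reads $t_iy_i/m_i+t_{i'}y_{i'}/m_{i'}=-2h$. Since $|J|\ge3$, we get $t_iy_i=-hm_i$ for all $i\in J$. The column norms then give $t_i^2=1$. The spare part of $y$ therefore has squared norm $2h-h^2$, so $h\le2$. At $Q^*$ we have $t_i=1$ and $h=2$.

**Step 2: making the reflection locally optimal.** Let $\mathcal K\subseteq\mathcal Z$ be the compact set of orthogonal matrices whose causal columns are those of $Q^*$. Let $U$ be its closed Frobenius neighborhood of radius $r$ in $O(d)$. For small $r$, every point of $\mathcal Z\cap U$ has $h>3/2$, and all the signs above equal $+1$. At such a point,

$$L_{G_1}(Q)=\sum_j\gamma(1|j)Q_{j1}^2=m_1^2\operatorname{Var}(I_1)\,\big(2h-(1-\chi)h^2\big),$$

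where

$$\chi=\sum_{j\in J\setminus\{1\}}m_j^2\,\frac{\gamma(1|j)}{\operatorname{Var}(I_1)}\le\frac13 .$$

This expression is strictly decreasing for $h>3/2$, and $h=2$ forces $Q\in\mathcal K$. Hence $L_{G_1}>L_{G_1}(Q^*)$ on $\mathcal Z\cap\partial U$, where $\partial U$ is the set of points at distance exactly $r$ from $\mathcal K$.

**Step 3: restoring identifiability.** The compact set $\{Q\in\partial U:L_{G_1}(Q)\le L_{G_1}(Q^*)\}$ misses $\mathcal Z$, so $L_{G_0}$ is bounded away from zero on it. The loss is linear in $G$. For small $s>0$, the loss of $G_0+sG_1$ is therefore strictly larger on $\partial U$ than at $Q^*$.

By compactness, this persists for all $G$ near $G_0+sG_1$, including an open set of positive definite ones. For these $G$, a minimizer over $U$ avoids $\partial U$ and is a local minimum. Its entry $Q_{11}$ is within $r$ of $Q^*_{11}=-1/3$, so it is a trap. This proves:

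**Proposition 3.3.** *Let $K\ge3$, with any number of spare coordinates. The minimal number of experiments in an admissible design that has no trap for any $G\succ0$ is $K+1$. Every admissible design with fewer experiments, whatever its frequencies, has a trap for a nonempty open set of $G\succ0$.*

### 3.4 THE MINIMAL NUMBER OF EXPERIMENTS FOR WELL-CONDITIONED EFFECTS

The systems above are close to singular. Suppose now that the condition number of $G$ is at most $\kappa$, and rescale so that $\kappa^{-1}\mathrm{Id}\preceq G\preceq\mathrm{Id}$. Take any admissible experiments $E_0,\dots,E_n$, in any order, and set

$$p_l\propto\delta^{\,l},\qquad 0<\delta\le(256\kappa)^{-2}.$$

We may assume $E_0=\emptyset$. Indeed, replacing $I_i$ by $1-I_i$ and $u_i$ by $-u_i$ changes neither the loss nor the spectrum of $G$.

The idea is that each experiment splits the groups of variables formed by the earlier ones. We show that the error of one split is controlled by the errors of the others, and that the resulting inequalities force all errors to vanish.

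**Step 1: separating the experiments.** A *level-$l$ cell* is a class of coordinates that have the same targets in $E_0,\dots,E_l$. Level $0$ has one cell. The cells of level $n$ are the causal singletons and, if $d>K$, the set of spare coordinates.

The matrix $T_j$ is the weighted scatter of the points $b_l$ within the two classes $I_j=0$ and $I_j=1$. We add these points in order. Adding a point $b$ of weight $p$ to a class of weight $\pi$ and mean $\bar b$ increases its scatter by $\frac{p\pi}{p+\pi}(b-\bar b)(b-\bar b)^\top$, or by zero if the class was empty. Consequently,

$$G\circ T_j=\sum_{l=1}^nM_{jl},\qquad M_{jl}=\omega_{jl}\operatorname{diag}(v_{jl})\,G\operatorname{diag}(v_{jl}),$$

with $0\le\omega_{jl}\le p_l$ and $v_{jl}\in[-1,1]^d$. These matrices have two properties.

**(a)** $M_{jl}$ depends only on the level-$l$ cell $P$ of $j$. It satisfies $0\preceq M_{jl}\preceq p_l\,\mathrm{Id}$ and annihilates $\mathbb R^P$, since $v_{jl}$ vanishes on $P$.

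**(b)** Let $E_l$ split a level-$(l-1)$ cell $P$ into nonempty parts $P_0$ (untargeted) and $P_1$ (targeted). Let $M^0,M^1$ be their level-$l$ matrices, and put $A=(M^0-M^1)/p_l$. Then $\|A\|\le1$, and the compression of $A$ to $\mathbb R^P$ is block diagonal. It is negative semidefinite on $\mathbb R^{P_0}$ and at least $g=1/(2\kappa)$ on $\mathbb R^{P_1}$.

All of (b) except the last bound follows from (a). For that bound, let $j\in P_0$. Then $v_{jl}=1$ on $P_1$. The class that $b_l$ joins already contains $b_0$, so $\pi\ge p_0\geq p_l$ and $\omega_{jl}\ge p_l/2$. Finally, $P_1$ consists of causal coordinates.

**Step 2: rotating within a cell.** Let $Q$ be second-order critical, and put $W_P=\operatorname{span}\{q_j:j\in P\}$. For subspaces of equal dimension, let $\operatorname{dist}$ be the sine of their largest principal angle. Define

$$\eta_l=\max_{P\text{ of level }l}\operatorname{dist}(W_P,\mathbb R^P),\qquad \tau_l=\sum_{r=l+1}^n(2\delta)^{r-l}\eta_r .$$

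Then $\eta_0=0$, and our goal is $\eta_n=0$.

Take a split as in (b), with unit vectors $\alpha\in\mathbb R^{P_0}$ and $\beta\in\mathbb R^{P_1}$. Then $x=Q^\top\alpha$ and $y=Q^\top\beta$ are arbitrary unit vectors of $W_{P_0}$ and $W_{P_1}$. Consider the curve $e^{t\Omega}Q$ with $\Omega=\alpha\beta^\top-\beta\alpha^\top$. Its first two derivatives at $t=0$ are

$$\alpha y^\top-\beta x^\top\qquad\text{and}\qquad-\alpha x^\top-\beta y^\top.\tag{3}$$

We examine the term $\sum_jq_j^\top M_{jr}q_j$ of the loss for each level $r$.

- For $r<l$, it is constant along the curve, because all rows in $P$ share one matrix.
- For $r=l$, it equals $p_l\,x(t)^\top Ax(t)$ plus a constant, where $x(t)=x\cos t+y\sin t$. Its derivatives are $2p_l\,x^\top Ay$ and $2p_l(y^\top Ay-x^\top Ax)$.
- For $r>l$, let $Y_r$ be the matrix with rows $q_j^\top M_{jr}$, $j\in P$. By (3), the first derivative has modulus at most $4\|Y_r\|$, and the second is at most $4p_r+4\|Y_r\|$.

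The cell $P$ contains at most $2^{r-l+1}$ cells of level $r$. By (a), each contributes a block of rows of norm at most $p_r\eta_r$ to $Y_r$. Therefore

$$\|Y_r\|\le2^{(r-l+1)/2}p_r\eta_r\le p_l\,(2\delta)^{r-l}\eta_r .$$

Using $\eta_r\le1$ and $\delta\le1/4$, second-order criticality now yields

$$|x^\top Ay|\le2\tau_l,\qquad y^\top Ay-x^\top Ax\ge-16\delta>-g/2.\tag{4}$$

**Step 3: closing the recursion.** Inequalities (4) say that $W_{P_0}$ and $W_{P_1}$ are nearly the lower and upper spectral subspaces of $A$ on $W_P$. Lemma A.1 makes this precise, and bounds their distances from $\mathbb R^{P_0}$ and $\mathbb R^{P_1}$ by $8(2\tau_l+4\eta_{l-1})/g$. A cell that does not split keeps its distance, which is at most $\eta_{l-1}$. With $c=64\kappa$, we obtain

$$\eta_l\le c\,(\eta_{l-1}+\tau_l),\qquad l=1,\dots,n.$$

Let $\zeta=\max_l(2c)^{-l}\eta_l$. Since $4c\delta\le1/(4c)$,

$$\zeta\le\frac\zeta2+c\,\zeta\sum_{k\ge1}(4c\delta)^k\le\frac\zeta2+\frac\zeta3 .$$

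Thus $\zeta=0$, and $Q$ is disentangled. We have shown:

**Proposition 3.4.** *Take any admissible set of experiments, with frequencies $p_l\propto\delta^l$ and $0<\delta\le(256\kappa)^{-2}$. With any number of spare coordinates, the landscape is benign for every $G\succ0$ of condition number at most $\kappa$. Hence the minimal number of experiments in an admissible design without traps for this class is $\lfloor\log_2K\rfloor+2$.*

Algorithm 1 records the construction. Its first two steps are the code assignment of Lippe et al. (2022a).

> **Algorithm 1** A minimal design with a benign landscape.
>
> **Require:** number of variables $K$, condition number bound $\kappa$
> 1. Set $n=\lfloor\log_2K\rfloor+1$ and give the variables distinct nonzero codes in $\{0,1\}^n$.
> 2. Let $E_0=\emptyset$, and let $E_l$ target the variables whose $l$-th bit is one.
> 3. Give $E_l$ a frequency proportional to $(256\kappa)^{-2l}$.

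Because the decay rate does not depend on $K$, the smallest frequency is at least $\frac12(2K)^{-2\log_2(256\kappa)}$. This is inverse polynomial in $K$ for fixed $\kappa$, though with a large exponent that we have not optimized. The same population objective results from sampling the experiments uniformly and using the $p_l$ as weights in the loss.

### 3.5 NEARLY UNCORRELATED TARGETS

Proposition 3.2 suggests another remedy: approximate pairwise independence with few experiments. Call a design *$\rho$-decorrelated*, for $0<\rho<1$, if $I_1,\dots,I_K$ have a common positive variance and pairwise correlations of modulus at most $\rho$. Such designs are admissible.

They exist with $O(\rho^{-2}\log K)$ experiments. Draw more than $4\rho^{-2}\ln K$ uniformly random experiments, add their complements, and use equal frequencies. By Hoeffding's inequality and a union bound, this succeeds with positive probability.

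Without spare coordinates, this remedy fails. A reflection spread evenly over all variables moves each of them only slightly. Yet it has determinant $-1$, so it cannot be deformed into the identity within $O(K)$. A spare coordinate can absorb this sign. Appendices A.2 and A.3 turn these observations into the following statement.

**Proposition 3.5.** *Let $\kappa>1$ and $\theta=\min\{1-1/\kappa,\,1/2\}$. Consider a $\rho$-decorrelated design.*

1. *If $d=K$, $\rho\le\theta^2/700$ and $N\le\rho K$, then some $G\succ0$ of condition number at most $\kappa$ has a trap.*
2. *If $d>K$ and $\rho\le\kappa^{-5/2}/20$, then the landscape is benign for every $G\succ0$ of condition number at most $\kappa$.*

Fix $\kappa$ and a value of $\rho$ that meets both bounds. Among $\rho$-decorrelated designs, avoiding traps then takes $\Omega(K)$ experiments if $d=K$. Appending one independent Gaussian coordinate to the data reduces this to $O(\log K)$.

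## 4 EXAMPLE

We illustrate the results on the design in Table 2 of Lippe et al. (2022a), which has six variables and four experiments. Its targets satisfy

$$I_{\text{pos\_o}}=I_{\text{hue\_b}}+I_{\text{hue\_s}}.$$

Treat the variables as scalars and apply Section 3.3 to these three, with $m=(2,1,1)/\sqrt6$. The corresponding effects are proportional to $(1,-2,-2)$, and the reflection acts on the three variables as

$$Q^*=\frac13\begin{pmatrix}-1&-2&-2\\-2&2&-1\\-2&-1&2\end{pmatrix}.$$

Their nonzero mean shifts are multiples of $(1,-2,0)$ and $(1,0,-2)$, both of which $Q^*$ fixes.

For any fixed frequencies, some nearby identifiable system has a trap close to $Q^*$. There, the position latent draws only about $1/9$ of its transition noise variance from the position. No admissible design with up to six experiments excludes traps for all systems, while the seven experiments of Section 3.3 do. Once $\kappa$ is given, reweighting the original four experiments suffices.

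This example concerns the design only. The runs of Lippe et al. (2022a) use a nonlinear encoder and a learned assignment of latents, and we do not claim to have located the minima that they encountered.

## 5 CONCLUSION

For the whitened Gaussian CITRIS likelihood and admissible designs, excluding spurious minima takes exactly $K+1$ experiments in the worst case ($K\ge3$). With a bound on the conditioning of the effects, it takes exactly $\lfloor\log_2K\rfloor+2$, provided that the frequencies are designed along with the targets.

These are statements about likelihood training, and do not imply computational hardness. For $d=K$, for instance, each variable can be read off from the kernel of its quadratic form in (1). Finite samples, nonlinear encoders and learned assignments remain open, as does the slowest decay of the frequencies that still guarantees a benign landscape.

## A PROOF DETAILS

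### A.1 STABILITY OF A SPLIT

**Lemma A.1.** *Let $A$ be symmetric with $\|A\|\le1$, and let $0<g\le1$. Let $V=V_0\oplus V_1$ and $W=W_0\oplus W_1$ be orthogonal sums with $\dim W_i=\dim V_i>0$ and $\operatorname{dist}(W,V)\le\eta$. Suppose the compression $A_V$ is block diagonal, negative semidefinite on $V_0$, and at least $g$ on $V_1$. Suppose also that all unit vectors $x\in W_0$, $y\in W_1$ satisfy*

$$|x^\top Ay|\le2\tau,\qquad y^\top Ay-x^\top Ax>-g/2.$$

*Then $\operatorname{dist}(W_i,V_i)\le8\nu/g$ for $i=0,1$, where $\nu=2\tau+4\eta$.*

*Proof.* We may assume $\nu\le g/8$, since distances are at most one. Matching principal vectors gives an isometry $W\to V$ that moves unit vectors by at most $2\eta$. Let $W_i'$ be the image of $W_i$. The isometry changes the bilinear form of $A$ on unit vectors by at most $4\eta$. So unit vectors $x\in W_0'$, $y\in W_1'$ satisfy

$$|x^\top Ay|\le\nu,\qquad y^\top Ay-x^\top Ax>-g/2-2\nu\ge2\nu-g.\tag{5}$$

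Let $\tilde A$ be the block diagonal part of $A_V$ with respect to $W_0'\oplus W_1'$. Then $\|\tilde A-A_V\|\le\nu$. By Weyl's inequality, $\tilde A$ has $\dim V_0$ small eigenvalues, at most $\nu$, and $\dim V_1$ large ones, at least $g-\nu$.

If $W_0'$ carried a large eigenvalue, then $W_1'$ would carry a small one, contradicting (5). So $W_0'$ is the spectral subspace of the small eigenvalues. These lie at least $g-\nu$ below the spectrum of $A_V$ on $V_1$.

The $\sin\Theta$ theorem of Davis and Kahan (1970) bounds the distance by the perturbation divided by this gap:

$$\operatorname{dist}(W_0',V_0)\le\nu/(g-\nu)\le2\nu/g.$$

The complements in $V$ have the same distance. Adding $\operatorname{dist}(W_i,W_i')\le2\eta\le\nu/g$ completes the proof. ∎

### A.2 TRAPS WITHOUT SPARE COORDINATES

We first fix notation for both parts of Proposition 3.5. Normalize so that $G\preceq\mathrm{Id}$, and divide the loss by the common target variance. Let $R$ be the correlation matrix of the targets, padded with zeros, and set

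$$D_j=\operatorname{diag}(Re_j),\qquad\Gamma=G\circ R,\qquad B_j=D_jGD_j.$$

Regression on a binary variable is linear, so the $j$-th quadratic form in (1) is $\Gamma-B_j$.

For $Q\in O(d)$, put $\Delta_j=q_j-e_j$ and $S=2\,\mathrm{Id}-Q-Q^\top$. Then $0\preceq S\preceq4\,\mathrm{Id}$ and $S=\sum_j\Delta_j\Delta_j^\top$. Also $\|\Delta_j\|^2=S_{jj}$, and the $j$-th entry of $\Delta_j$ is $-S_{jj}/2$. Hence

$$\Delta_j^\top B_j\Delta_j\le\|D_j\Delta_j\|^2\le S_{jj}^2/4+\rho^2S_{jj}.\tag{6}$$

*Proof of Proposition 3.5(1).* Let $H$ project onto the eigenspaces of $R$ with eigenvalues at least $2$. Then $H\preceq R/2$, so $H_{jj}\le1/2$. Since $R$ has rank at most $N$, we also have $\operatorname{tr}((\mathrm{Id}-H)R)\le2N$.

Take $G=\mathrm{Id}-\theta H$, whose condition number is at most $\kappa$. Then

$$\Gamma=(1-\theta)\mathrm{Id}+A,\qquad A=\theta(\mathrm{Id}-H)\circ R.$$

Here $0\preceq A\preceq\theta\,\mathrm{Id}$ and $A_{jj}\ge\theta/2$. The off-diagonal part of each column of $A$ has norm at most $\theta\rho$. Since $(\Gamma-B_j)e_j=0$,

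$$L_G(Q)=(1-\theta)\operatorname{tr}S+\operatorname{tr}(AS)-\sum_j\Delta_j^\top B_j\Delta_j.\tag{7}$$

Consider the compact set

$$U=\{Q\in O(K):\det Q=-1,\ \max_jS_{jj}\le\theta/2\}.$$

Its elements have positive diagonals and determinant $-1$, so none is disentangled. Each has the eigenvalue $-1$, so $\operatorname{tr}S\ge4$.

For $m=(1,\dots,1)^\top/\sqrt K$, the reflection $Q_0=\mathrm{Id}-2mm^\top$ has $S_{jj}=4/K\le4\rho<\theta/2$, so it lies in $U$. Moreover, $m^\top Am=\theta\operatorname{tr}((\mathrm{Id}-H)R)/K\le\rho$. By (7),

$$L_G(Q_0)\le4(1-\theta+\rho).$$

Now take any $Q\in U$, and let $F=\operatorname{diag}(S)/\theta$. From $(\mathrm{Id}-F)A(\mathrm{Id}-F)\succeq0$ we get

$$\operatorname{tr}(AS)\ge2\operatorname{tr}(FAS)-\operatorname{tr}(AFSF).$$

Using $(AS)_{jj}\ge\theta S_{jj}/2-4\theta\rho$ and $S_{jj}\le\theta/2$, we bound the two terms:

$$\operatorname{tr}(FAS)\ge\tfrac12\sum_jS_{jj}^2-4\rho\operatorname{tr}S,\qquad\operatorname{tr}(AFSF)\le\tfrac1\theta\sum_jS_{jj}^3\le\tfrac12\sum_jS_{jj}^2 .$$

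Together with (6) and (7), this gives

$$L_G(Q)\ge(1-\theta-9\rho)\operatorname{tr}S+\tfrac14\sum_jS_{jj}^2 .$$

If some $S_{jj}$ equals $\theta/2$, the right side is at least $4(1-\theta-9\rho)+\theta^2/16$. This exceeds $L_G(Q_0)$, because $40\rho<\theta^2/16$. A minimizer over $U$ therefore lies in the interior of $U$, and is a trap. ∎

### A.3 ONE SPARE COORDINATE

*Proof of Proposition 3.5(2).* Normalize so that $\kappa^{-1}\mathrm{Id}\preceq G\preceq\mathrm{Id}$ on the causal coordinates. Let $Q$ be second-order critical. Changing signs of rows preserves the loss, so assume $Q_{jj}\ge0$.

We have $L_G(Q)=\operatorname{tr}\Gamma-\sum_jq_j^\top B_jq_j$. Let $Y$ have rows $q_j^\top B_j$. The first-order condition says that $\Lambda=YQ^\top$ is symmetric. For orthonormal $\alpha,\beta$, put $x=Q^\top\alpha$ and $y=Q^\top\beta$. By (3), the second-order condition gives

$$\sum_i(\alpha_iy-\beta_ix)^\top B_i(\alpha_iy-\beta_ix)\le\alpha^\top\Lambda\alpha+\beta^\top\Lambda\beta.\tag{8}$$

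Coordinate $d$ is spare, so $B_d=0$ and $\Lambda e_d=0$. Taking $\alpha=e_d$ in (8) shows that $\Lambda\succeq0$. This is the only use of the spare coordinate.

**Each causal row is nearly correct.** Fix a causal $j$, and write $c=Q_{jj}$ and $s=\sqrt{1-c^2}$. Suppose $s>0$. Take $\alpha=e_j$ and $\beta=(Qe_j-ce_j)/s$. Then $x=q_j$ and $y=(e_j-cq_j)/s$, with $x_j=c$, $y_j=s$ and $\beta_j=0$. By symmetry of $\Lambda$,

$$s\,\beta^\top\Lambda\beta=\beta^\top Ye_j-c\,\beta^\top\Lambda e_j=\beta^\top Ye_j-c\,x^\top B_jy.$$

Since $Y=R\circ((R\circ Q)G)$, $\|R\circ Q\|\le1$ and $\beta_j=0$, we have $|\beta^\top Ye_j|\le\rho$. Keeping only the term $i=j$ in (8) yields

$$s\,(y^\top B_jy-x^\top B_jx)+c\,x^\top B_jy\le\rho.$$

Now $\|B_j-G_{jj}e_je_j^\top\|\le2\rho$, so the left side is at least $G_{jj}s^3-6\rho$. Hence $s^3\le7\kappa\rho$, which implies $s^2\le1/(2\kappa)$. It follows that $S_{jj}\le2s^2\le1/\kappa$, and this also holds if $s=0$.

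**The remaining error vanishes.** Since $\Lambda\succeq0$, we have $\langle Y,Q-\mathrm{Id}\rangle=\operatorname{tr}\Lambda-\operatorname{tr}(\Lambda Q)\ge0$. Also $B_je_j=\Gamma e_j$, and $\Gamma\succeq\kappa^{-1}\mathrm{Id}$ on the causal coordinates. With (6), we obtain

$$0\le\langle Y,Q-\mathrm{Id}\rangle=-\tfrac12\operatorname{tr}(\Gamma S)+\sum_{j\le K}\Delta_j^\top B_j\Delta_j\le\sum_{j\le K}S_{jj}\Big(\frac{S_{jj}}4+\rho^2-\frac1{2\kappa}\Big).$$

Every bracket is negative. Thus $S_{jj}=0$ for all causal $j$, and $Q$ is disentangled. ∎
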